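# Risk Elimination by Deterministic Controls of Semilinear Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the uncertainty in the solution of a semilinear elliptic PDE with random inputs can be removed by a deterministic control. We work in at most three dimensions, with unconstrained distributed controls, bounded inputs and uniformly positive Lipschitz coefficients. For odd entire nonlinearities $g$ with nonnegative Taylor coefficients and $g'(0)\ge1$, we prove a dichotomy. If $g$ is not a polynomial, as in the Poisson–Boltzmann equation, a single control brings all scenarios arbitrarily close in $L^2$ to any deterministic target. If $g$ is a polynomial, of whatever degree, there are inputs and targets for which this is impossible. When only the source is random, the coefficients equal one and the control acts directly, the threshold moves: the tracking risk can be removed exactly when $g$ grows faster than a cubic. In that setting, for regular targets, we find the exact order of the optimal value as the control cost $\alpha$ tends to zero, both for polynomials and for the hyperbolic sine. For the Poisson–Boltzmann equation in the plane, it is $\alpha^{1/3}\log^2(1/\alpha)$.

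**Mathematics Subject Classification.** 49J20, 49J55, 35J61, 90C15, 93B05.

**Keywords.** Risk-Averse, PDE-Constrained Optimization, Semilinear PDEs, Ensemble Controllability, Capacity.

## Introduction

A design that is fixed before the uncertain data are observed must serve all scenarios at once. One therefore expects some risk to remain, however cheap the control is. In this paper, we show that a nonlinear state equation can defeat this expectation. We study the optimal value

$$
v(\alpha):=\inf_{z\in L^2(D)}\ \mathcal R\Big[\tfrac12\|S(z)-u_d\|_{L^2(D)}^2\Big]+\tfrac\alpha2\|z\|_{L^2(D)}^2,\qquad\alpha\ge0. \tag{1}
$$

Here, $\mathcal R$ is a measure of risk, $u_d$ is a target, and the random field $u=S(z)$ solves

$$
-\nabla\cdot(\kappa(\omega,x)\nabla u)+c(\omega,x)g(u)=B(\omega)z+b(\omega,x)\ \text{ in }D,\qquad \kappa\,\partial_nu=0\ \text{ on }\partial D. \tag{2}
$$

The operator $B(\omega)$ is either the identity or the smoothing operator $(\mathrm{id}-r(\omega)\Delta)^{-1}$. As $\alpha\downarrow0$, the value $v(\alpha)$ decreases to $v(0)$, which we call the *residual risk*. If $g$ is linear and only $b$ is random, then $S(z)-\mathbb E[S(z)]$ does not depend on $z$, and the residual risk is positive.

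Kouri and Surowiec [9] developed existence and optimality theory for risk-averse control of (2). Their examples are the Poisson–Boltzmann nonlinearity $g=\sinh$ and a cubic approximation of it. For related theory, sampling results and algorithms, see [3, 8, 12, 15]. These works do not describe the range of $S$. The objective in the examples of [9] is one-sided, so that a large constant control makes it vanish. For two-sided tracking, the two nonlinearities turn out to behave in opposite ways.

Steering a family of systems with one input is the subject of ensemble control [11]. The closest work in spirit is that of Agrachev, Baryshnikov and Sarychev [2], who obtain approximate controllability for ensembles of ODEs from fast oscillations and a spanning condition on Taylor coefficients. For linear PDEs, one often controls only the mean [18], since simultaneous control can fail [4]. Pighin [13] shows that semilinear tracking problems can have several minimizers, even without uncertainty.

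We borrow two classical ideas. The first is that an oscillating input changes the effective nonlinearity of a system, as in dither and vibrational control [5, 17]. The second is that many small holes act as a potential governed by their capacity [6, 14]. Our dichotomy also recalls the universal approximation theorem [10], although we do not use it.

Our aim is to determine when the residual risk vanishes and how quickly it is approached. Throughout, $g$ is odd, $g'\ge1$, and $g$ is convex on $[0,\infty)$. The inputs are bounded, and $\kappa$ and $c$ are uniformly positive and Lipschitz in $x$. We put $r=1$ when $B=\mathrm{id}$. We prove the following results, which to our knowledge are new.

1. Suppose $g'(\lambda t)/g'(t)\to\infty$ as $t\to\infty$ for every $\lambda>1$. Then the states approximate any continuous function of $x$ and $r(\omega)\kappa(\omega,x)$ in $L^2(D)$, uniformly in $\omega$. In particular, $v(0)=0$ for every deterministic target (Theorem 2.1).
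2. Suppose $g$ is a polynomial, and $(\kappa,c)$ is constant in $x$, has a density and is independent of $r$. Then $v(0)>0$ for all deterministic targets of sufficiently large norm (Theorem 2.2).
3. Suppose $\kappa=c=1$, $B=\mathrm{id}$, $b$ is not deterministic and $u_d$ is deterministic. Then $v(0)=0$ if and only if $\limsup_{t\to\infty}g'(t)/t^2=\infty$. For regular targets, and for a class of $g$ containing $\sinh$ and the polynomials of degree at least five, we obtain matching upper and lower bounds for $v(\alpha)$ (Proposition 3.1 and Theorem 3.1).

The controls that we construct are large and oscillate rapidly, so the absence of control constraints is essential to our constructions.

We proceed as follows. Section 1 fixes the setting. Section 2 studies the set of reachable states, and Section 3 the optimal value. In Section 4, we return to the examples of [9].

## 1. Notation, Definitions and Assumptions

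Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space and let $D\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz domain. We set $Z:=L^2(D)$, with norm $\|\cdot\|$, and $U:=H^1(D)$. For a $\sigma$-algebra $\mathcal G\subseteq\mathcal F$, we write $\mathcal H(\mathcal G):=L^2(\Omega,\mathcal G,\mathbb P;Z)$, and we put $\mathcal H:=\mathcal H(\mathcal F)$. Targets belong to $L^\infty(\Omega,\mathcal F,\mathbb P;Z)$, and the deterministic ones are the elements of $Z$.

Balls are denoted by $\mathbb B(x,\rho)$. The constant $C$ may change from line to line. We write $X\asymp Y$ if $X/C\le Y\le CX$. The next two assumptions are in force throughout.

**Assumption 1.1** (Nonlinearity). *The function $g\in C^1(\mathbb R)$ is odd, $g'\ge1$, and $g'$ is nondecreasing on $[0,\infty)$.*

**Assumption 1.2** (Random Inputs). *The maps $\kappa,c:\Omega\to C(\overline D)$ and $b:\Omega\to Z$ are measurable. There is $K_0\ge2$ such that the following hold for all $\omega\in\Omega$.*

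1. *$\kappa(\omega,\cdot)$ and $c(\omega,\cdot)$ are $K_0$-Lipschitz with values in $[1/K_0,K_0]$, and $|b(\omega,\cdot)|\le K_0$.*
2. *Either $B\equiv\mathrm{id}$ and $r\equiv1$, or $B(\omega)=(\mathrm{id}-r(\omega)\Delta)^{-1}$ with homogeneous Neumann conditions, where $r$ is a random variable with values in $[1/K_0,K_0]$.*

We abbreviate

$$
s(\omega,x):=\frac1{r(\omega)\kappa(\omega,x)}\in\Sigma:=[K_0^{-2},K_0^2].
$$

### 1.1. Background

For fixed $\omega$ and $f\in Z$, the equation

$$
\int_D\kappa\nabla u\cdot\nabla h+c\,g(u)h\,\mathrm dx=\int_Dfh\,\mathrm dx\qquad\forall h\in U \tag{3}
$$

has a unique solution $u\in U\cap L^\infty(D)$; see [16, Sect. 4.2]. We use three standard consequences of monotonicity.

- A bounded weak supersolution $\bar u$ satisfies $u\le\bar u$, as one sees by testing with $(u-\bar u)_+$. The same applies to subsolutions.
- Testing with $u$ and $g(u)$ gives $\|u\|_U+\|g(u)\|\le C\|f\|$.
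- Subtracting two equations then shows that $u\in U$ depends continuously on $(\kappa,c,f)\in C(\overline D)^2\times Z$.

Consequently, $S(z)$ is a bounded $U$-valued random variable. It is measurable with respect to any $\sigma$-algebra for which the inputs are measurable.

### 1.2. Measures of Risk

We only require that

$$
\mathbb E[X]\le\mathcal R[X]\le\operatorname{ess\,sup}X\qquad\text{for all bounded }X\ge0. \tag{4}
$$

This covers the expectation, the average value-at-risk, the worst case, and every monotone regular measure of risk in the sense of [9]. We prove upper bounds for the worst case and lower bounds for the expectation.

## 2. Analysis of the Reachable Set

### 2.1. Rapidly Growing Nonlinearities

**Assumption 2.1** (Rapid Growth). *For every $\lambda>1$, we have $g'(\lambda t)/g'(t)\to\infty$ as $t\to\infty$.*

This assumption gives $g'(2t)\ge8g'(t)$ for large $t$, and hence $g'(t)/t^2\to\infty$.

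Our construction rests on the following mechanism. A suitable control adds $sY$ to the state, where $Y$ is a prescribed oscillating function. Suppose $Y$ equals $t-a$ and $-t-a$ on two families of thin layers with equal volume. Since $g$ is odd, the layers together push the rest of the state toward $sa$, with a stiffness proportional to $g'(st)$. Under rapid growth, several such pairs can be combined so that a different pair dominates in each range of $s$. The first lemma carries this out.

**Lemma 2.1.** *Let Assumption 2.1 hold, and let $\Psi\in C(\overline D\times\Sigma)$, $\delta\in(0,1)$ and $\Lambda>0$. There are finitely many $\eta_i\in C(\overline D)$ and weights $\pi_i\ge0$, with $\sum_i\pi_i=1$ and $\sum_i\pi_i\eta_i^2\le\delta^2$, such that*

$$
G(x,\sigma,w):=\sum_i\pi_i\,g(\sigma\eta_i(x)+w)
$$

*satisfies $\pm G(x,\sigma,\Psi(x,\sigma)\pm\delta)\ge\Lambda$ for all $(x,\sigma)\in\overline D\times\Sigma$.*

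*Proof.* Choose $0<\sigma_0<\sigma_1<\dots<\sigma_{n+1}$ with $\Sigma=[\sigma_1,\sigma_{n+1}]$, and set $a_j(x):=\Psi(x,\sigma_j)/\sigma_j$ for $j=1,\dots,n$. By uniform continuity, we may take the grid so fine that

$$
|\Psi(x,\sigma)-\sigma a_j(x)|\le\delta/2\qquad\text{for }\sigma\in\Sigma\cap[\sigma_{j-1},\sigma_{j+1}]. \tag{5}
$$

Let $A$ bound $|a_j|$ and $1+|\Psi|+|\sigma a_j|$ on $\overline D\times\Sigma$ for all $j$. We define $t_j$ and $q_j$ recursively. Given those with smaller index, put

$$
W_j:=\Lambda+g(A)+n+2A\sum_{k<j}q_k\,g'(\sigma_{n+1}t_k+A),\qquad q_j:=\frac{W_j}{\delta\,g'(\sigma_jt_j-A)},
$$

where $t_j\ge A/\sigma_0$ is so large that

$$
2Aq_j\,g'(\sigma_{j-1}t_j+A)\le1\qquad\text{and}\qquad2nq_j(t_j+A)^2\le\delta^2. \tag{6}
$$

Such a choice exists because $W_j$ does not depend on $t_j$. The first condition follows from Assumption 2.1 and $\sigma_j>\sigma_{j-1}$, and the second from $g'(t)/t^2\to\infty$.

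Give each of the functions $\pm t_j-a_j$ the weight $q_j$, and give the remaining weight $\pi_0$ to the zero function. By (6), we have $\pi_0\ge0$ and $\sum_i\pi_i\eta_i^2\le\delta^2$. With $\tau_k:=w-\sigma a_k(x)$, oddness of $g$ yields

$$
G(x,\sigma,w)=\pi_0g(w)+\sum_{k=1}^nq_k\int_{-\tau_k}^{\tau_k}g'(\sigma t_k+\theta)\,\mathrm d\theta .
$$

Now let $\sigma\in[\sigma_j,\sigma_{j+1}]$ with $1\le j\le n$, and let $w=\Psi(x,\sigma)+\delta$. Then $|w|\le A$ and $|\tau_k|\le A$ for all $k$. We estimate the terms of the sum separately.

- By (5), $\tau_j\ge\delta/2$. Hence the $j$-th term is at least $W_j$.
- If $j<n$, then (5) also gives $\tau_{j+1}>0$. Hence the $(j+1)$-st term is positive.
- If $k\ge j+2$, then $\sigma\le\sigma_{k-1}$. By (6), the $k$-th term has modulus at most one.
- If $k<j$, the $k$-th term has modulus at most $2Aq_kg'(\sigma_{n+1}t_k+A)$.

Since $|\pi_0g(w)|\le g(A)$, the definition of $W_j$ gives $G\ge\Lambda$. For $w=\Psi(x,\sigma)-\delta$, the signs of $\tau_j$ and $\tau_{j+1}$ are reversed, and the same estimates give $G\le-\Lambda$. □

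The weights are realized by a standard lamination.

**Lemma 2.2.** *Let $\eta_i$ and $\pi_i$ be as above and put $R:=\max_i\|\eta_i\|_\infty$. There are $Y_k\in C_c^\infty(D)$ with $|Y_k|\le R$ such that, for every $F\in C(\overline D\times[-R,R])$,*

$$
F(\cdot,Y_k)\rightharpoonup\sum_i\pi_iF(\cdot,\eta_i)\quad\text{in }Z.
$$

*The convergence is strong in $U^*$, uniformly for $F$ in compact sets.*

*Proof.* Split $[0,1)$ into intervals $I_i$ of length $\pi_i$. Set $Y_k^0(x):=\eta_i(x)$ if the fractional part of $kx_1$ lies in $I_i$. Weak convergence for $Y_k^0$ follows from the Riemann–Lebesgue lemma. It persists for $Y_k\in C_c^\infty(D)$ chosen with $|Y_k|\le R$ and $\|Y_k-Y_k^0\|\le1/k$, because $F$ is bounded and uniformly continuous. The embedding $Z\subset U^*$ is compact, which gives strong convergence. Finally, the linear maps $F\mapsto F(\cdot,Y_k)$ are uniformly bounded, so they converge uniformly on compact sets. □

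**Theorem 2.1.** *Let Assumptions 1.1, 1.2 and 2.1 hold. For every $\Psi\in C(\overline D\times\Sigma)$ and $\varepsilon>0$, there is $z\in C_c^\infty(D)$ such that*

$$
\big\|[S(z)](\omega)-\Psi(\cdot,s(\omega,\cdot))\big\|\le\varepsilon\qquad\forall\omega\in\Omega .
$$

*The control depends on the random inputs only through $K_0$ and the form of $B$. In particular, $v(0)=0$ for every $u_d\in Z$.*

*Proof.* By uniform approximation, we may assume that $\Psi$ is Lipschitz. Below, $C$ depends only on $D$, $K_0$ and $\Psi$. Fix $\delta\in(0,1)$ and apply Lemmas 2.1 and 2.2 with $\Lambda=\delta^{-3}$. Put $\psi(\omega,x):=\Psi(x,s(\omega,x))$, so that $|\nabla s|+|\nabla\psi|\le C$.

The functions $(x,y)\mapsto c\,g(sy+\psi\pm\delta)$ are bounded and Lipschitz on $\overline D\times[-R,R]$. Their bounds are the same for all inputs with the constant $K_0$, so they lie in one compact set. Applying Lemma 2.2 to this set and to $F(x,y)=y^2$, we find $Y=Y_k$ such that

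$$
\|Y\|\le C\delta,\qquad\big\|c\,g(sY+\psi\pm\delta)-c\,G(\cdot,s,\psi\pm\delta)\big\|_{U^*}\le1\qquad\forall\omega\in\Omega. \tag{7}
$$

Take $z:=-\Delta Y$ if $B=\mathrm{id}$, and $z:=\Delta^2Y$ otherwise. In both cases,

$$
Bz=-r^{-1}\Delta Y+f\qquad\text{with }\|f\|\le C.
$$

Indeed, $f=0$ in the first case. In the second, $f=r^{-2}(BY-Y)$, as one checks by applying $\mathrm{id}-r\Delta$, and $\|BY\|\le\|Y\|$.

Fix $\omega$ and let $w:=[S(z)](\omega)-sY$. Since $\kappa\nabla(sY)=r^{-1}\nabla Y+\kappa Y\nabla s$, the derivatives of $Y$ cancel from (3). What remains is

$$
\int_D\kappa\nabla w\cdot\nabla h+c\,g(sY+w)h\,\mathrm dx=\int_D(b+f)h-\kappa Y\nabla s\cdot\nabla h\,\mathrm dx\qquad\forall h\in U.
$$

Let $e_\pm:=(\pm(w-\psi)-\delta)_+$ and test with $h=\pm e_\pm$. On the set $\{e_\pm>0\}$, we have $w=\psi\pm\delta\pm e_\pm$. Using $g'\ge1$, we obtain

$$
K_0^{-1}\|e_\pm\|_U^2\pm\int_Dc\,g(sY+\psi\pm\delta)\,e_\pm\,\mathrm dx\le C\|e_\pm\|_U .
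$$

By (7) and Lemma 2.1, it follows that

$$
\|e_\pm\|_U^2+\Lambda\|e_\pm\|_{L^1(D)}\le C\|e_\pm\|_U .
$$

Therefore $\|e_\pm\|_U\le C$ and $\|e_\pm\|_{L^1(D)}\le C\delta^3$. Since $U\subset L^4(D)$, Hölder's inequality gives

$$
\|e_\pm\|\le\|e_\pm\|_{L^1(D)}^{1/3}\|e_\pm\|_{L^4(D)}^{2/3}\le C\delta .
$$

Finally, $|S(z)-\psi|\le s|Y|+\delta+e_++e_-$, and the norm of the right-hand side is at most $C\delta$. As $\delta$ is arbitrary, this proves the estimate. The last claim follows from (4) and the density of $C(\overline D)$ in $Z$. □

The control thus has the effect of a feedback law, although it is chosen before $\omega$ is known. For example, if $B=\mathrm{id}$ and $\Psi(x,\sigma)=1/\sigma$, the state approximates the unknown coefficient $\kappa(\omega,\cdot)$ itself.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, the closure of $S(Z)$ in $\mathcal H$ contains every element of the form $\Psi(x,s(\omega,x))$ with $\Psi$ Borel. If $\Omega$ is finite and $s(\omega,\cdot)\ne s(\omega',\cdot)$ a.e. in $D$ whenever $\omega\ne\omega'$, then $S(Z)$ is dense in $\mathcal H$.*

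*Proof.* Continuous functions are dense in $L^2(\mu)$, where $\mu$ is the image of $\mathbb P\otimes\mathrm dx$ under $(\omega,x)\mapsto(x,s(\omega,x))$. This gives the first claim. For the second, represent $u_d\in\mathcal H$ by $\Psi(x,\sigma)=\sum_\omega u_d(\omega,x)\mathbb 1_{\{\sigma=s(\omega,x)\}}$. □

For the Poisson–Boltzmann equation, the state cannot be made to depend arbitrarily on $c$ and $b$.

**Proposition 2.1.** *Let $g=\sinh$, $\mathcal G:=\sigma(\kappa,r)$ and $\mathcal B:=\{h\in\mathcal H:|h|\le\log K_0+K_0^2\}$. Then $\overline{S(Z)}\subseteq\mathcal H(\mathcal G)+\mathcal B$. If, in addition, $\kappa$ is constant in $x$ and $r$ is deterministic, then*

$$
\mathcal H(\mathcal G)\subseteq\overline{S(Z)}\subseteq\mathcal H(\mathcal G)+\mathcal B .
$$

*In this case, $S(Z)$ is dense in $\mathcal H$ if and only if $\kappa$ generates $\mathcal F$ up to null sets.*

*Proof.* Let $u^0\in\mathcal H(\mathcal G)$ solve (2) with $c$ replaced by $1$ and $b$ by $0$. Put $L:=\log K_0$. From $ce^{L}\ge1\ge ce^{-L}$, we get $c\sinh(t+L)\ge\sinh t$ for all $t$. Hence

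$$
c\sinh(t+L+K_0^2)\ge\sinh t+K_0 ,
$$

and $u^0+L+K_0^2$ is a supersolution of (2). By oddness, $u^0-L-K_0^2$ is a subsolution. Thus $S(z)-u^0\in\mathcal B$. The set $\mathcal H(\mathcal G)+\mathcal B$ is closed because $\mathcal B$ is weakly compact.

Under the additional hypotheses, $\mathcal G=\sigma(s)$, and Corollary 2.1 gives the other inclusion. The last claim holds because the sum of a proper closed subspace and a bounded set is not dense. □

### 2.2. Polynomial Nonlinearities

For a polynomial, an approximate scaling symmetry forces the state to depend on $\kappa$.

**Theorem 2.2.** *Let Assumptions 1.1 and 1.2 hold, let $g$ be a polynomial of degree $p$, and let $\kappa$ and $c$ be constant in $x$. Put $\lambda:=c\kappa^{-p}$ and $\vartheta^2:=\mathbb E[\operatorname{Var}(\kappa\mid\lambda,r)]$. There is $C$ such that*

$$
\|S(z)-u_d\|_{\mathcal H}\ge K_0^{-1}\vartheta\|u_d\|-C\qquad\forall z,u_d\in Z. \tag{8}
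$$

*If $(\kappa,c)$ has a density and is independent of $r$, then $\vartheta>0$. In that case, $v(0)>0$ for all $u_d\in Z$ of sufficiently large norm.*

*Proof.* The field $y:=\kappa S(z)$ solves $-\Delta y+\tilde g(y)=Bz+b$, where $\tilde g(t):=c\,g(t/\kappa)$. Let $y^0$ solve $-\Delta y^0+\lambda g(y^0)=Bz$, also with Neumann conditions. Then $y^0$ is $\sigma(\lambda,r)$-measurable.

The polynomials $\tilde g$ and $\lambda g$ have the same leading coefficient, so

$$
|\tilde g(t)-\lambda g(t)|\le C_1(1+|t|^{p-1}).
$$

Moreover, $g'(t)\ge(1+|t|^{p-1})/C$. On at least a quarter of any interval, $|t|$ is at least half of its maximum over the interval. Hence

$$
\lambda g(t+K)-\lambda g(t)\ge\frac K{C_2}\big(1+|t+K|^{p-1}\big)\qquad\forall t\in\mathbb R,\ K>0.
$$

Here, $C_1$ and $C_2$ do not depend on $\omega$. With $K:=C_2(C_1+K_0)$, we obtain $\tilde g(t+K)\ge\lambda g(t)+K_0$ and, by oddness, $\tilde g(t-K)\le\lambda g(t)-K_0$. Comparison gives $|y-y^0|\le K$. Therefore,

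$$
K_0\|S(z)-u_d\|_{\mathcal H}\ge\|y^0-\kappa u_d\|_{\mathcal H}-K|D|^{1/2}\ge\vartheta\|u_d\|-K|D|^{1/2},
$$

since conditional expectation is the orthogonal projection onto $\mathcal H(\sigma(\lambda,r))$. This is (8).

Under the last hypothesis, $(\kappa,\lambda)$ has a density and is independent of $r$. The conditional law of $\kappa$ given $(\lambda,r)$ then has a density, so $\vartheta>0$. The claim about $v(0)$ follows from (4) and (8). □

**Corollary 2.2.** *Let $g(t)=\sum_{k\ge0}g_kt^{2k+1}$ be entire, with $g_0\ge1$ and $g_k\ge0$. Then $v(0)=0$ for all $u_d\in Z$ and all inputs satisfying Assumption 1.2, on every probability space, if and only if $g$ is not a polynomial.*

*Proof.* Theorem 2.2 excludes polynomials. Otherwise, let $Q_m$ be the sum of the terms of $g'$ of degree at least $m$. Then $Q_m(t)/g'(t)\to1$ as $t\to\infty$, and $g'(\lambda t)\ge\lambda^mQ_m(t)$ for $\lambda>1$ and $t>0$. Since $m$ is arbitrary, Assumption 2.1 holds and Theorem 2.1 applies. □

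## 3. Analysis of the Optimal Value

We now isolate the uncertainty that no control can affect when the equation is linear.

**Assumption 3.1** (Random Source). *We have $\kappa=c=1$, $B=\mathrm{id}$ and $u_d\in Z$. The source $b$ is not almost surely equal to a deterministic function.*

We call $u_d$ *regular* if it is bounded and belongs to the domain of the Neumann Laplacian in $Z$. Constants and elements of $C_c^\infty(D)$ are regular. In this section, $C$ may depend on $D$, $g$, $u_d$ and the law of $b$. Define

$$
\gamma(\rho,\ell):=\int_\rho^\ell t^{1-d}\,\mathrm dt,\qquad
\Gamma(\phi):=\begin{cases}1/\phi,&d=1,\\ \log(1/\phi),&d=2,\\ 1,&d=3.\end{cases}
$$

For $\ell\ge4\rho$ and $\phi=(\rho/\ell)^d$, direct integration gives

$$
\ell^2/2\le\ell^d\gamma(\rho,\ell)\asymp\rho^2\,\Gamma(\phi)/\phi . \tag{9}
$$

Moreover, changing $\rho$ or $\ell$ by a fixed factor changes $\gamma(\rho,\ell)$ by at most a fixed factor, provided the ratio remains at least four.

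### 3.1. Upper and Lower Bounds

For the upper bound, we raise the state to a height $M$ on small balls. These balls act as holes for the random fluctuation.

**Lemma 3.1.** *Let Assumption 3.1 hold and let $u_d$ be regular. There are $C$ and $\ell_0>0$ with the following property. For $M\ge1$, $0<4\rho\le\ell\le\ell_0$ and $\phi:=(\rho/\ell)^d$, there is $z\in Z$ such that*

$$
\sup_{\omega}\|[S(z)](\omega)-u_d\|\le C\Big(M\phi^{1/2}+\ell^d\gamma(\rho,\ell)+\frac1{\phi g'(M)}\Big), \tag{10}
$$

$$
\|z\|^2\le C+C\phi\big(M^2\rho^{-4}+g(M+C)^2\big). \tag{11}
$$

*Proof.* Let $\{x_j\}$ be a maximal $\ell$-separated subset of $\{x\in D:\operatorname{dist}(x,\partial D)\ge\ell\}$. It has at most $C\ell^{-d}$ points. Lipschitz domains satisfy a uniform cone condition, so there is $N\ge1$ such that the balls $\mathbb B(x_j,N\ell)$ cover $D$ for all small $\ell$. These balls have bounded overlap. Put $E:=\bigcup_j\mathbb B(x_j,\rho)$. We claim that

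$$
\|h\|^2\le C\ell^d\gamma(\rho,\ell)\|h\|_U^2+C\phi^{-1}\int_Eh^2\,\mathrm dx\qquad\forall h\in U. \tag{12}
$$

Extend $h$ to $H^1(\mathbb R^d)$ by a bounded extension operator [1]. By density, we may assume that the extension is smooth. For a unit vector $\xi$ and $\rho/2<t<\rho<t'<N\ell$, the Cauchy–Schwarz inequality gives

$$
h(x_j+t'\xi)^2\le2h(x_j+t\xi)^2+2\gamma(\rho/2,N\ell)\int_0^{N\ell}|\nabla h(x_j+\tau\xi)|^2\tau^{d-1}\,\mathrm d\tau .
$$

Average over $t$, multiply by $(t')^{d-1}$, and integrate over $t'$ and $\xi$. Adding the integrals over the inner balls and summing over $j$ yields (12).

Fix $\Theta\in C_c^\infty(\mathbb B(0,2))$ with $0\le\Theta\le1$ and $\Theta=1$ on $\mathbb B(0,1)$. Set

$$
y:=u_d+(M+\|u_d\|_\infty+K_0)\sum_j\Theta\Big(\frac{\cdot-x_j}\rho\Big),\qquad z:=-\Delta y+g(y).
$$

The bumps have disjoint supports in $D$, of total measure at most $C\phi$. This gives (11) and $\|y-u_d\|\le CM\phi^{1/2}$.

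Let $u:=[S(z)](\omega)$ and $e:=u-y$. Comparison with $y\pm K_0$ shows that $|e|\le K_0$. Thus $u\ge M$ and $y\ge M$ on $E$. Testing the equation $-\Delta e+g(u)-g(y)=b$ with $e$ gives

$$
\|e\|_U^2\le C\|e\|\qquad\text{and}\qquad g'(M)\int_Ee^2\,\mathrm dx\le C\|e\| .
$$

Inserting these bounds into (12) and dividing by $\|e\|$ proves (10). □

The lower bound compares two scenarios. Its cutoff function will allow us to discard the region where the states are large.

**Lemma 3.2.** *Let Assumption 3.1 hold. There are $\zeta\in C_c^\infty(D)$ and $C,\epsilon_0>0$ with the following property. For every $z\in Z$, with $m:=\|S(z)-u_d\|_{\mathcal H}^2$, there are two realizations $u_i=[S(z)](\omega_i)$, $i=1,2$, such that $\|u_i-u_d\|^2\le Cm$ and*

$$
1\le Cm^{1/2}\Big(1+\|\nabla\chi\|^2+\int_D\big(g'(u_1)+g'(u_2)\big)\zeta^2\chi^2\,\mathrm dx\Big) \tag{13}
$$

*for every Lipschitz $\chi:D\to[0,1]$ with $|\{\chi\ne1\}|\le\epsilon_0$.*

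*Proof.* Since $b$ is not deterministic and $Z$ is separable, there is $\zeta\in C_c^\infty(D)$ for which $\int_Db\zeta\,\mathrm dx$ is not almost surely constant. After scaling $\zeta$, there are events $A_1,A_2$ of positive probability such that $\tilde b:=b(\omega_1)-b(\omega_2)$ satisfies $\int_D\tilde b\zeta\,\mathrm dx\ge2$ whenever $\omega_i\in A_i$. For $\epsilon_0$ small, this implies $\int_D\tilde b\zeta\chi\,\mathrm dx\ge1$.

Choose $\omega_i\in A_i$ with $\|u_i-u_d\|^2\le m/\mathbb P(A_i)$. The difference $w:=u_1-u_2$ solves $-\Delta w+Vw=\tilde b$ with Neumann conditions, where

$$
V:=\int_0^1g'(u_2+tw)\,\mathrm dt,\qquad1\le V\le g'(u_1)+g'(u_2).
$$

Let $\mathcal E(h):=\int_D|\nabla h|^2+Vh^2\,\mathrm dx$. Testing with $w$ gives $\mathcal E(w)\le C\|w\|\le Cm^{1/2}$. Testing with $\zeta\chi$ and using the Cauchy–Schwarz inequality gives $1\le\mathcal E(w)\,\mathcal E(\zeta\chi)$. Together, these imply (13). □

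### 3.2. The Growth Threshold and the Exact Order

**Proposition 3.1.** *Let Assumptions 1.1, 1.2 and 3.1 hold. Then $v(0)=0$ if and only if $\limsup_{t\to\infty}g'(t)/t^2=\infty$.*

*Proof.* If the upper limit is finite, then $g'(t)\le C(1+t^2)$. With $\chi=1$, inequality (13) gives $1\le Cm^{1/2}(1+m)$ for every control. Hence $m$ is bounded away from zero, and $v(0)>0$ by (4).

For the converse, we may assume $u_d\in C_c^\infty(D)$ by density. Choose $M$ such that $T:=(M^2/g'(M))^{2/3}$ is small, and put $\phi:=T/M^2$. The first and third terms in (10) then equal $T^{1/2}$. By (9), the second tends to zero as $\ell\to0$ with $\rho=\ell\phi^{1/d}$. Since $T$ can be taken arbitrarily small, $v(0)=0$. □

The same two lemmas determine the cost of removing the risk.

**Theorem 3.1.** *Let Assumptions 1.1, 1.2 and 3.1 hold, and let $u_d$ be regular. Suppose that $g'(t)/t^2$ is eventually nondecreasing and tends to infinity, and that $g'(t+1)/g'(t)$ is bounded on $[0,\infty)$. For large $M$, define*

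$$
T:=\Big(\frac{M^2}{g'(M)}\Big)^{2/3},\qquad\alpha:=\big(g'(M)\,\Gamma(T/M^2)\big)^{-2}.
$$

*Then $v(\alpha)\asymp T$ as $M\to\infty$.*

*Proof.* Put $\phi:=T/M^2$, $\rho:=\alpha^{1/4}$ and $\ell:=\rho\phi^{-1/d}$. For large $M$, the definitions and (9) give

$$
\phi g'(M)=T^{-1/2},\qquad\ell^d\gamma(\rho,\ell)\asymp T^{1/2},\qquad g'(M)\le\rho^{-2},\qquad\alpha\le T. \tag{14}
$$

In particular, $\ell\to0$ and $\rho/\ell\to0$.

We first prove the upper bound. For the control of Lemma 3.1, the right-hand side of (10) is at most $CT^{1/2}$. Furthermore,

$$
g(M+C)\le(M+C)g'(M+C)\le CMg'(M)\le CM\rho^{-2}.
$$

Hence (11) gives $\alpha\|z\|^2\le C\alpha+C\phi M^2\le CT$. By (4), $v(\alpha)\le CT$.

For the lower bound, it suffices to consider controls whose objective value is at most $T$. These satisfy $m\le2T$ and $\alpha\|z\|^2\le2T$. Let $\zeta$, $u_1$ and $u_2$ be as in Lemma 3.2. The equation and Section 1.1 give $\|\Delta u_i\|\le C\|z+b(\omega_i)\|$. Therefore,

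$$
\|u_i-u_d\|^2+\rho^4\|\Delta u_i\|^2\le CT. \tag{15}
$$

Cover $\operatorname{supp}\zeta$ by the balls $\mathbb B(x_j,\rho)$, where $\{x_j\}$ is a maximal $\rho$-separated subset of $\operatorname{supp}\zeta$. The doubled balls have bounded overlap and lie in $D$ for large $M$. Since $d\le3$, the interior $H^2$ estimate [7, Sect. 6.3.1], the Sobolev embedding and scaling give

$$
\|u_i\|_{L^\infty(\mathbb B(x_j,\rho))}\le C\rho^{-d/2}\Big(\|u_i\|_{L^2(\mathbb B(x_j,2\rho))}+\rho^2\|\Delta u_i\|_{L^2(\mathbb B(x_j,2\rho))}\Big).
$$

Call $j$ *bad* if the left-hand side exceeds $M$ for some $i$. Since $u_d$ is bounded and $M$ is large, for each bad $j$ there is an $i$ with

$$
\int_{\mathbb B(x_j,2\rho)}(u_i-u_d)^2+\rho^4|\Delta u_i|^2\,\mathrm dx\ge M^2\rho^d/C .
$$

By (15), the number $n$ of bad indices satisfies $n\le CT/(M^2\rho^d)=C\ell^{-d}$.

We now cut out the bad balls. For $\epsilon\in(0,1)$, let $\chi_j$ equal zero on $\mathbb B(x_j,\rho)$, one outside $\mathbb B(x_j,\epsilon\ell)$, and $\gamma(\rho,|x-x_j|)/\gamma(\rho,\epsilon\ell)$ in between. Let $\chi$ be the minimum of $\chi_j$ over the bad indices, with $\chi=1$ if there are none. Then $|\{\chi\ne1\}|\le Cn(\epsilon\ell)^d\le C\epsilon^d$. We fix $\epsilon$, independently of $M$ and $z$, so that this is at most $\epsilon_0$. For large $M$, we have $\epsilon\ell\ge4\rho$, and (14) gives

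$$
\|\nabla\chi\|^2\le\frac{Cn}{\gamma(\rho,\epsilon\ell)}\le\frac C{\ell^d\gamma(\rho,\ell)}\le CT^{-1/2}.
$$

Fix $t_0\ge2\|u_d\|_\infty$ beyond which $g'(t)/t^2$ is nondecreasing. Wherever $\zeta\chi\ne0$, we have $|u_i|\le M$. Distinguishing the cases $|u_i|\le t_0$ and $|u_i|>t_0$, we find there that

$$
g'(u_i)\le g'(t_0)+4\,\frac{g'(M)}{M^2}(u_i-u_d)^2=g'(t_0)+4T^{-3/2}(u_i-u_d)^2 .
$$

By (15), the integral in (13) is at most $CT^{-1/2}$. Thus (13) gives $1\le Cm^{1/2}T^{-1/2}$, that is, $m\ge T/C$. By (4), $v(\alpha)\ge T/C$. □

**Corollary 3.1.** *Let Assumptions 1.1, 1.2 and 3.1 hold, let $u_d$ be regular, and put $L:=\log(1/\alpha)$. As $\alpha\downarrow0$, the value $v(\alpha)$ has the following exact orders.*

| Nonlinearity | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| polynomial of degree $p\le3$ | $1$ | $1$ | $1$ |
| polynomial of degree $p\ge5$ | $\alpha^{\frac{p-3}{5p-3}}$ | $(\alpha L^2)^{\frac{p-3}{3(p-1)}}$ | $\alpha^{\frac{p-3}{3(p-1)}}$ |
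| $\sinh$ | $\alpha^{1/5}L^{8/5}$ | $\alpha^{1/3}L^2$ | $\alpha^{1/3}L^{4/3}$ |

*Proof.* The first row follows from Proposition 3.1. In the other rows, Theorem 3.1 applies. Its parameter $\alpha$ is continuous in $M$ and tends to zero, so it takes every small positive value. For degree $p\ge5$ and $d=1,2,3$, respectively,

$$
T\asymp M^{-2(p-3)/3},\qquad\alpha\asymp M^{-(10p-6)/3},\quad M^{-2(p-1)}(\log M)^{-2},\quad M^{-2(p-1)}.
$$

For $g=\sinh$, the corresponding relations are

$$
T\asymp M^{4/3}e^{-2M/3},\qquad\alpha\asymp M^{-4/3}e^{-10M/3},\quad M^{-2}e^{-2M},\quad e^{-2M}.
$$

Eliminating $M$ gives the table. □

## 4. Examples

We use the data of [9, Sect. 4.3] with the objective in (1). Thus $D=(0,0.6)\times(0,0.2)$, the source is bounded and deterministic, $B=(\mathrm{id}-r\Delta)^{-1}$, and

$$
\kappa=2.5\cdot10^{\xi_1},\qquad c=1.45\cdot10^{\xi_2},\qquad r=10^{\xi_3}.
$$

We take $\xi_1,\xi_2,\xi_3$ independent and uniform on $[-2,-1]$, $[-1,0]$ and $[-4,-1]$, respectively. Assumption 1.2 holds with $K_0=10^4$.

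### 4.1. Cubic Nonlinearity

Let $g(t)=t+t^3/6$, the third-order Taylor polynomial of $\sinh$. (The formula printed in [9, Sect. 4.1] cancels the linear term, which we retain.) Theorem 2.2 applies with $\vartheta>0$. Hence the residual risk is positive for large deterministic targets, and it grows at least quadratically with their norm. The same is true of every Taylor polynomial of $\sinh$, so raising the order does not remove the obstruction.

### 4.2. Exponential Nonlinearity

Let $g=\sinh$. By Theorem 2.1, the residual risk vanishes for every deterministic target, even when $\mathcal R$ is the worst case.

This has a consequence for sampling. Let $v_N(\alpha)$ be the value of (1) when $\mathbb P$ is replaced by the empirical measure of $N$ independent samples. The sampled values of $r\kappa$ are almost surely distinct. By Corollary 2.1, $v_N(0)=0$ for every $N$ and every target, including random ones. On the other hand, for the random target $u_d(\omega,x)=t\,c(\omega)$ with $t>0$, Proposition 2.1 and independence give

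$$
\|S(z)-u_d\|_{\mathcal H}\ge|D|^{1/2}\big(t\sqrt{\operatorname{Var}c}-\log K_0-K_0^2\big)\qquad\forall z\in Z .
$$

Thus, for large $t$,

$$
\sup_{\alpha>0}|v(\alpha)-v_N(\alpha)|\ge v(0)>0\qquad\text{almost surely, for every }N .
$$

For such targets, the sampled optimal values do not converge uniformly in the control cost.

## 5. Conclusion and Outlook

With unconstrained distributed controls and bounded inputs with Lipschitz coefficients, the growth of the nonlinearity decides whether the tracking risk can be removed. In the random-source setting of Section 3, growth faster than cubic is necessary and sufficient. When the coefficients are also random, rapid growth is sufficient for all deterministic targets, while no polynomial is. A Taylor truncation of the Poisson–Boltzmann equation can therefore misrepresent the problem when controls are cheap.

Several questions remain open. Our rates concern a random source only, and we do not know the order of $v(\alpha)$ when $\kappa$ is random. The proof of Theorem 2.1 differentiates $\kappa$ and does not cover merely measurable coefficients. Finally, Proposition 2.1 determines the closure of the reachable set only up to a bounded set. An exact description would show which dependence on $c$ and $b$ a deterministic control can produce.
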